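# Predicting Douglas–Rachford Trajectories: A Sharp Factor of Two in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how many evaluations are needed to predict the trajectory of a firmly non-expansive iteration, such as Douglas–Rachford or Primal–Dual splitting. We first design a scheme that stores one extra vector and, whenever a fixed point exists, approximates every iterate $z_s$ after at most $s/2+9\sqrt s/\varepsilon$ evaluations. The error is at most $\varepsilon\le1$ times the initial distance to the fixed points, and no polyhedrality or linearisation is used. We then prove worst-case lower bounds for randomised methods in unrestricted dimension. For $\varepsilon$ bounded away from $1$, the optimal cost is $(\frac12+o(1))s$ if $\varepsilon\sqrt s\to\infty$, and $(1-o(1))s$ if $\varepsilon\sqrt s\to0$. Finally, under an error bound and in the same worst-case sense, no method approaches the limit of the iteration at a better linear rate than the iteration itself. All lower bounds hold for Douglas–Rachford applied to convex minimisation.**

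## I. Introduction

Many splitting algorithms for non-smooth optimisation are fixed-point iterations
$$z_{k+1}=\mathcal F(z_k)\tag{I.1}$$
in which $\mathcal F$ is *firmly non-expansive* on a real Hilbert space, that is, $2\mathcal F-\mathrm{Id}$ is $1$-Lipschitz. The main example is Douglas–Rachford splitting (DR) [1] for minimising $R+F$, with $R,F$ proper, convex and lower semi-continuous:
$$\mathcal F(z)=z+\mathrm{prox}_{\gamma R}\big(2\,\mathrm{prox}_{\gamma F}(z)-z\big)-\mathrm{prox}_{\gamma F}(z).\tag{I.2}$$
The class also contains ADMM in its DR form [2] and, in a weighted norm and under the usual step-size condition, Primal–Dual splitting [3].

Poon and Liang [4], [5] showed that DR eventually spirals on locally polyhedral, non-degenerate problems. They proposed to accelerate (I.1) by predicting its trajectory with a fitted linear recurrence. Their acceleration guarantees are local, as they rely on a linearisation of $\mathcal F$. This leaves a basic question: *how much work can be saved by predicting the trajectory of the non-linear iteration?*

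**Contributions.** At a fixed accuracy and in unrestricted dimension, the answer is asymptotically one half.

- Section II gives a scheme that follows (I.1) for all time, at a speed approaching two.
- Section III shows that no method is faster in the worst case, and that the gain disappears for accuracies below the scale $s^{-1/2}$.
- Section IV treats the limit of (I.1) under an error bound with constant $\kappa$. For large $\kappa$ and small $\varepsilon$ its cost is of order $\kappa^2\log(1/\varepsilon)$, although *some* fixed point costs only $O(\kappa\log(1/\varepsilon))$.

**Related work.** Over-relaxation [2] is the classical way to move faster along (I.1). The comparison estimates of Chernoff and Kobayashi type (see [6]) bound its deviation after $k$ steps by $O(\sqrt k\,\|z_1-z_0\|)$. This growth does occur, and for two subspaces relaxation even worsens the convergence rate [7]. Our bound does not grow with $k$. For smooth gradient methods, momentum is known to act as a change of time, with constants depending on the horizon [8].

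Halpern's iteration is optimal for reducing the residual [9], [10], and restarts turn such bounds into fast linear rates [11], [12]. These methods need not stay near the trajectory of (I.1). Impossibility results in a similar spirit, but in other models, are known for sequence transformations [13] and quantum simulation [14].

Our proofs borrow several ideas. The upper bound uses a quadratic energy as in Dahlquist's G-stability [15], and the transportation formula of [16]. The lower bounds of Appendix B use a chain construction in the tradition of [17], the reduction to block Krylov spaces of [18], and the alternating chain of [19]. We prove what we need from these works.

## II. Trajectory following at double speed

Let $\{\delta_k\}_{k\in\mathbb N}\subset\,]0,1]$ be such that
$$1/\delta_k\le1/\delta_{k+1}\le1/\delta_k+1,\tag{II.1}$$
and define the clock $t_k\stackrel{\text{def}}{=}\sum_{i<k}(2-\delta_i)$.

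---
**Algorithm 1:** A trajectory following scheme for (I.1)

**Initial:** $\bar z_0=z_0$, $a_0=0$;

**Repeat:** for $k\ge0$,
$$
\begin{aligned}
y_k&=\bar z_k+a_k, & g_k&=\mathcal F(y_k)-y_k,\\
\bar z_{k+1}&=\bar z_k+(2-\delta_k)g_k,\qquad & a_{k+1}&=\tfrac{1-\delta_{k+1}}{1+\delta_k}\,(a_k+\delta_kg_k).
\end{aligned}
$$

---

The point $\bar z_k$ costs $k$ evaluations of $\mathcal F$, and $\delta_k\equiv1$ recovers (I.1). Denote $v_j\stackrel{\text{def}}{=}z_{j+1}-z_j$ and $d_j\stackrel{\text{def}}{=}\|v_j\|^2-\|v_{j+1}\|^2\ge0$.

**Theorem II.1.** *Let $\mathcal F$ be firmly non-expansive on a Hilbert space, and suppose (II.1) holds. Then for all $k,s\in\mathbb N$ with $|s-t_k|<1$,*
$$\|\bar z_k-z_s\|\le\frac{6\|v_0\|}{\delta_0}+2\Big(\sum_{j\ge0}\frac{d_j}{\delta_{j+1}^2}\Big)^{1/2}.$$

**Corollary II.2.** *Let $\mathcal F$ be as above and $|s-t_k|<1$.*

*(i) If $\delta_k\equiv\delta$, then $t_k=(2-\delta)k$ and $\|\bar z_k-z_s\|\le8\|z_1-z_0\|/\delta$.*

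*(ii) Suppose $\mathrm{fix}(\mathcal F)\ne\emptyset$ and let $k_0\ge1$ be an integer. If $\delta_k=1$ for $k\le k_0$ and $\delta_k=\sqrt{k_0/k}$ afterwards, then*
$$t_k\ge2k-2\sqrt{k_0k}\qquad\text{and}\qquad\|\bar z_k-z_s\|\le\frac{8}{\sqrt{k_0}}\,\mathrm{dist}(z_0,\mathrm{fix}(\mathcal F)).$$

Both bounds hold from the first iteration, through any number of changes of the active set. Part (i) also covers infeasible problems.

The role of $a_k$ can be seen on the spiral $\mathcal F(z)=\cos(\theta)e^{\mathrm i\theta}z$ with $\theta$ small. Over-relaxation by $r=2-\delta$ turns at the right speed, but multiplies $|z|^2$ by $1-r\delta\sin^2\theta$ instead of about $1-r\sin^2\theta$. It therefore leaves the spiral. Evaluating the residual slightly ahead, at $\bar z_k+a_k$, restores the missing damping.

## III. Complexity of predicting an iterate

A *method* receives $z_0$, evaluates $\mathcal F$ at no more than $N$ points, and returns a point. It may be adaptive and randomised, with unlimited memory and computation. It has *accuracy* $\varepsilon$ on a class if, on every instance, the output is within $\varepsilon$ of the target with probability at least $2/3$.

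Let $\mathsf N(s,\varepsilon)$ be the least $N$ giving accuracy $\varepsilon$ for the target $z_s$. The class consists of all firmly non-expansive $\mathcal F$ on Euclidean spaces of any dimension, with $\mathrm{dist}(z_0,\mathrm{fix}(\mathcal F))\le1$.

All our lower bounds hold in a stronger form. The instances are of type (I.2) with $\gamma=1$, and the method may call each of the two proximal mappings $N$ times, at arbitrary points and with arbitrary step sizes.

**Theorem III.1.**

*(i) For all $s\ge1$ and $\varepsilon\in\,]0,1]$, Algorithm 1 gives $\mathsf N(s,\varepsilon)\le s/2+9\sqrt s/\varepsilon$.*

*(ii) For each $\varepsilon\in\,]0,1[$ there is $C_\varepsilon$ such that $\mathsf N(s,\varepsilon)\ge s/2-C_\varepsilon\sqrt s$. For each $L>0$ there is $\varepsilon_L>0$ such that $\mathsf N(s,\varepsilon_L)>s/2+L\sqrt s$ for all large $s$.*

*(iii) There is $s_0$ such that $\mathsf N(s,\varepsilon)\ge s-4800\,\varepsilon^2s^2$ for all $s\ge s_0$ and $\varepsilon>0$.*

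*Consequently, for any positive sequence $\varepsilon_s$ with $\sup_s\varepsilon_s<1$,*
$$\lim_{s\to\infty}\frac{\mathsf N(s,\varepsilon_s)}{s}=\begin{cases}1/2&\text{if }\varepsilon_s\sqrt s\to\infty,\\1&\text{if }\varepsilon_s\sqrt s\to0.\end{cases}$$

Theorem III.1 implies that Algorithm 1 is also optimal beyond the leading term, in three respects.

- For each small fixed $\varepsilon$, $\mathsf N(s,\varepsilon)=s/2+\Theta(\sqrt s)$.
- As $\varepsilon\to0$, $\sup_s(\mathsf N(s,\varepsilon)-s/2)/\sqrt s$ is of exact order $1/\varepsilon$. Indeed, (iii) gives $\mathsf N(s,\varepsilon)\ge3s/4$ at $s=\lfloor(20000\,\varepsilon^2)^{-1}\rfloor$.
- No method improves the order $1/\delta$ in Corollary II.2(i); see Remark B.2.

The size of $\mathsf N(s,\varepsilon)-s/2$ when $s^{-1/2}\ll\varepsilon\ll1$ is not determined here.

## IV. Complexity of predicting the limit

With an infinite horizon, linear prediction becomes minimal polynomial extrapolation [4], whose target is $z^\star\stackrel{\text{def}}{=}\lim_kz_k$. Given $\kappa>1$, assume the error bound
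$$\mathrm{dist}(z,\mathrm{fix}(\mathcal F))\le\kappa\|z-\mathcal F(z)\|\quad\text{whenever }\mathrm{dist}(z,\mathrm{fix}(\mathcal F))\le1.\tag{IV.1}$$
Let $\mathsf N^\star(\kappa,\varepsilon)$ be the least $N$ giving accuracy $\varepsilon$ for the target $z^\star$, over the instances of Section III that satisfy (IV.1).

Firm non-expansiveness decreases $\mathrm{dist}(z_k,\mathrm{fix}(\mathcal F))^2$ by at least $\|v_k\|^2$ per step. The distance to each fixed point is also non-increasing, so
$$\|z_k-z^\star\|\le2\,\mathrm{dist}(z_k,\mathrm{fix}(\mathcal F))\le2\rho_\kappa^k,\qquad\rho_\kappa\stackrel{\text{def}}{=}\sqrt{1-\kappa^{-2}}.\tag{IV.2}$$

**Theorem IV.1.**

*(i) There are absolute constants $c,\kappa_0,\varepsilon_0>0$ such that, for $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\kappa^2\log(1/\varepsilon)\le\mathsf N^\star(\kappa,\varepsilon)\le2\kappa^2\log(2/\varepsilon)+1.$$
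*The lower bound holds for feasibility problems that are locally polyhedral around their solutions.*

*(ii) For every $\kappa>1$,*
$$\lim_{\varepsilon\to0}\frac{\mathsf N^\star(\kappa,\varepsilon)}{\log(1/\varepsilon)}=\frac1{\log(1/\rho_\kappa)}.$$

Both upper bounds come from (IV.2), that is, from running (I.1) unchanged.

For comparison, start Halpern's iteration for $2\mathcal F-\mathrm{Id}$ at distance $D\le1$ from $\mathrm{fix}(\mathcal F)$. It stays within that distance, and its $k$-th iterate satisfies $\|z-\mathcal F(z)\|\le D/(k+1)$ [9]. Restarting every $\lceil2\kappa\rceil$ steps thus approximates some fixed point with $O(\kappa\log(1/\varepsilon))$ evaluations. For affine $\mathcal F$ this point is $z^\star$, since both are the projection of $z_0$ onto $\mathrm{fix}(\mathcal F)$.

Theorem IV.1 shows that this square-root acceleration cannot preserve the limit of a non-linear iteration. It does not contradict the local acceleration in [4], which is asymptotic on a fixed problem. Our hard instances depend on $\varepsilon$.

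## Appendix A. Proofs of the upper bounds

**Proof of Theorem II.1.** Define the quadratic form $Q(y,g)\stackrel{\text{def}}{=}\langle y,g\rangle+\|g\|^2$. Firm non-expansiveness says that $Q(p-p')\le0$ for any two points $p,p'$ of the graph of $\mathcal F-\mathrm{Id}$. For the graph points $p_j=(z_j,v_j)$ this reads
$$0\le-2Q(p_i-p_j)=\|z_i-z_j\|^2-\|z_{i+1}-z_{j+1}\|^2-\|v_i-v_j\|^2.$$
Hence $\|v_{j+1}-v_j\|^2\le d_j$ and $\|v_j\|\le\|v_0\|$. By telescoping, for $h\ge1$,
$$\sum_{i\ge0}-2Q(p_i-p_{i+h})\le\|z_h-z_0\|^2\le h^2\|v_0\|^2.\tag{A.1}$$

*Step 1: a reference sequence.* Let $z(t)$ and $v(t)=z(t+1)-z(t)$ be the piecewise linear interpolants of $z_j$ and $v_j$. Put $r_k=2-\delta_k$, $\beta_k=\frac{1-\delta_{k+1}}{1+\delta_k}$ and
$$\tilde z_k=\int_{t_k}^{t_k+1}z(t)\,\mathrm dt,\qquad(\tilde y_k,\tilde g_k)=\frac1{r_k}\int_{t_k}^{t_{k+1}}(z(t),v(t))\,\mathrm dt,\qquad\tilde a_k=\tilde y_k-\tilde z_k.$$
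The derivative of $t\mapsto\int_t^{t+1}z$ is $v(t)$, so $\tilde z_{k+1}=\tilde z_k+r_k\tilde g_k$. The update of $a_k$ is satisfied up to the defect
$$\eta_k\stackrel{\text{def}}{=}\tilde a_{k+1}-\beta_k(\tilde a_k+\delta_k\tilde g_k).$$

We have
$$\tilde a_k=\int_0^1\int_{t_k+\tau}^{t_k+r_k\tau}z'(t)\,\mathrm dt\,\mathrm d\tau,\qquad z'(t)=v_{\lfloor t\rfloor}.$$
Thus $\tilde a_k$ is $\frac{1-\delta_k}2$ times a convex combination of the $v_j$. By the choice of $\beta_k$, each of the two terms of $\eta_k$ is $\frac{1-\delta_{k+1}}2$ times a convex combination of $v_{\lfloor t_k\rfloor},\dots,v_{\lfloor t_k\rfloor+4}$. Therefore
$$\|\eta_k\|^2\le\frac14\Big(\sum_{j=\lfloor t_k\rfloor}^{\lfloor t_k\rfloor+3}\|v_{j+1}-v_j\|\Big)^2\le\sum_{j=\lfloor t_k\rfloor}^{\lfloor t_k\rfloor+3}d_j.$$
Since $r_k\ge1$, each $j$ occurs for at most four values of $k$, all with $k\le j$. As $\delta_k$ is non-increasing,
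$$\sum_k\frac{\|\eta_k\|^2}{\delta_{k+1}^2}\le4\sum_j\frac{d_j}{\delta_{j+1}^2}.\tag{A.2}$$

*Step 2: the cost of averaging.* Write $(\tilde y_k,\tilde g_k)=\sum_j\pi_{kj}p_j$, where
$$\pi_{kj}=\frac1{r_k}\int_{t_k}^{t_{k+1}}(1-|t-j|)_+\,\mathrm dt.$$
For each $k$ these weights sum to one and are supported on at most four consecutive integers. Moreover $\sum_kr_k\pi_{kj}\le1$. Since $Q$ is quadratic and $p=(y_k,g_k)$ is a graph point,
$$Q(y_k-\tilde y_k,g_k-\tilde g_k)=\sum_j\pi_{kj}Q(p-p_j)+\sigma_k\le\sigma_k,\qquad\sigma_k\stackrel{\text{def}}{=}-\sum_{i<j}\pi_{ki}\pi_{kj}Q(p_i-p_j).$$
By (A.1),
$$\sum_k2r_k\sigma_k\le(1+4+9)\|v_0\|^2.\tag{A.3}$$

*Step 3: the energy.* Let hats denote differences from the reference: $\hat z_k=\bar z_k-\tilde z_k$, $\hat a_k=a_k-\tilde a_k$, and likewise $\hat y_k,\hat g_k$. Set
$$M_k=r_k/\delta_k,\qquad E_k=\|\hat z_k\|^2+M_k\|\hat a_k\|^2,\qquad u_k=\hat a_k+\delta_k\hat g_k.$$
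Expanding the squares, with $\hat y_k=\hat z_k+\hat a_k$ and $r_k+\delta_k=2$, gives
$$\|\hat z_{k+1}\|^2+M_k\|u_k\|^2=E_k+2r_kQ(\hat y_k,\hat g_k)\le E_k+2r_k\sigma_k.$$

By (II.1) and $M_k\ge1/\delta_k$, we have $M_{k+1}\le M_k+2\le(1+\delta_k)^2M_k$. Write $\delta=\delta_{k+1}$. From $\hat a_{k+1}=\beta_ku_k-\eta_k$ we get
$$\sqrt{M_{k+1}}\,\|\hat a_{k+1}\|\le(1-\delta)\sqrt{M_k}\,\|u_k\|+\sqrt{\delta(2-\delta)}\;\frac{\|\eta_k\|}\delta.$$
As $(1-\delta)^2+\delta(2-\delta)=1$, the Cauchy–Schwarz inequality yields
$$E_{k+1}\le E_k+2r_k\sigma_k+\|\eta_k\|^2/\delta_{k+1}^2.$$

Initially $\hat z_0=-v_0/2$ and $\|\hat a_0\|\le\|v_0\|/2$, so $E_0\le(\frac14+\frac1{2\delta_0})\|v_0\|^2$. Summing with (A.2) and (A.3),
$$\|\hat z_k\|^2\le E_k\le\frac{16\|v_0\|^2}{\delta_0^2}+4\sum_j\frac{d_j}{\delta_{j+1}^2}.$$
Finally, $z(\cdot)$ is $\|v_0\|$-Lipschitz, so $\|\tilde z_k-z_s\|\le\frac32\|v_0\|$. ∎

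**Proof of Corollary II.2.** Part (i) follows from $\sum_jd_j\le\|v_0\|^2$.

For (ii), let $D=\mathrm{dist}(z_0,\mathrm{fix}(\mathcal F))$. Firm non-expansiveness gives $\sum_j\|v_j\|^2\le D^2$. Hence $\|v_{k_0}\|\le D/\sqrt{k_0}$, and summation by parts gives $\sum_j(j+1)d_j\le D^2$.

For $k\le k_0$ we have $a_k=0$, $\bar z_k=z_k$ and $s=t_k=k$, so the error is zero. For $k>k_0$, apply Theorem II.1 from time $k_0$ onwards, noting that (II.1) holds. The error is at most
$$6\|v_{k_0}\|+2\Big(\sum_{j\ge k_0}\frac{j+1}{k_0}\,d_j\Big)^{1/2}\le\frac{8D}{\sqrt{k_0}}.$$
The bound on $t_k$ follows from $\sum_{i<k}\delta_i\le2\sqrt{k_0k}$. ∎

**Proof of Theorem III.1(i).** Take $k_0=\lceil64/\varepsilon^2\rceil\le65/\varepsilon^2$. The increments of $t_k$ lie in $[1,2[$, so some $k\le s$ satisfies $|t_k-s|<1$. Then $\|\bar z_k-z_s\|\le\varepsilon$, and
$$k\le\frac{s+1}2+\sqrt{k_0s}\le\frac s2+\frac{9\sqrt s}\varepsilon.\qquad∎$$

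## Appendix B. Lower bounds from a chain of subspaces

Index the coordinates of $\mathbb R^{2m}$, called *sites*, by $\mathbb Z/2m\mathbb Z$, and let $e_\ell$ be the standard basis. For $\nu>0$ let
$$V=\{x:x_{2\ell+1}=\nu x_{2\ell}\ \ \forall\ell\},\qquad W=\{x:x_{2\ell-1}=x_{2\ell}\ \ \forall\ell\}.$$
Denote the projectors by $P_V,P_W$ and the reflectors by $S_V,S_W$. The DR operator for $F=\iota_V$, $R=\iota_W$ is $T=\frac12(\mathrm{Id}+S_WS_V)$. Each projector extends the support of a vector by at most one site in either direction. Finitely supported vectors on $\mathbb Z$ are regarded as elements of $\mathbb R^{2m}$ for large $m$.

**Lemma B.1.** *Fix $\nu,\vartheta>0$, $n\in\mathbb N$, and finitely supported unit vectors $u,h$ whose supports are more than $n$ sites apart. Let $O$ be a Haar distributed orthogonal matrix. A method receives $Ou$ and makes $n$ calls in total to the projectors onto $OV$ and $OW$. Let $\mathcal E$ be the span of $Ou$, the queries, the answers and the output. Then, with probability tending to one as $m\to\infty$, uniformly over methods,*
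$$|\langle Oh,y\rangle|\le\vartheta\|y\|\qquad\text{for all }y\in\mathcal E.$$

**Proof.** Fix the random seed of the method and treat the output as a last query. We reveal $O$ gradually. At each stage it is known on a subspace $\mathcal S$, initially $\mathrm{span}(u)$. Conditionally, it is a uniformly random isometry from $\mathcal S^\perp$ to $(O\mathcal S)^\perp$.

The next query $y$ is determined by what has been revealed. The component of $O^Ty$ in $\mathcal S^\perp$, if non-zero, has a uniform direction. It can therefore be sampled as a multiple of $P_{\mathcal S^\perp}\xi$, with $\xi$ a fresh standard Gaussian vector. Add $O^Ty$ to $\mathcal S$. Then add $P_VO^Ty$ or $P_WO^Ty$ and reveal its image under $O$, which is the answer. By invariance of the Haar measure, both steps preserve the form of the conditional law.

Let $A_1,\dots,A_q$ be a basis for the span of all products of at most $n$ factors $P_V,P_W$, including the identity. We view these as $2$-periodic banded matrices on $\mathbb Z$. The construction shows that
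$$O^T\mathcal E\subset\mathcal S_0+\mathcal K,\qquad\mathcal K=\mathrm{span}\{A_i\xi_l:i\le q,\ l\le n+1\}.$$
Here the $\xi_l$ are independent Gaussian vectors, and $\mathcal S_0$ consists of the vectors supported within $n$ sites of $\mathrm{supp}(u)$.

For large $m$, the matrix $(\mathrm{tr}(A_i^TA_{i'})/2m)_{i,i'}$ is positive definite and independent of $m$. The entries of the Gram matrix of the vectors $A_i\xi_l/\sqrt{2m}$ have variance $O(1/m)$. So this Gram matrix converges in probability to a positive definite block diagonal matrix. Each fixed coordinate of these vectors tends to zero in probability.

Let $J$ be the finite set of sites carrying $\mathcal S_0$ and $h$, and $P_J$ the coordinate projector. It follows that the norm $\chi$ of $P_J$ restricted to $\mathcal K$ tends to zero in probability. For $y=y_0+y_1\in\mathcal S_0+\mathcal K$ we have
$$|\langle h,y\rangle|=|\langle h,y_1\rangle|\le\chi\|y_1\|,\qquad\|y\|\ge\|(\mathrm{Id}-P_J)y_1\|\ge(1-\chi)\|y_1\|.$$
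The claim follows. ∎

**Proof of Theorem III.1(ii).** Take $\nu=1$. Then $U=S_WS_V$ maps $e_{2\ell}$ to $e_{2\ell+2}$, and $T^s=\mathbb E[U^X]$ with $X\sim\mathrm{Binomial}(s,\frac12)$.

For an integer $B\ge1$, let $u$ be the normalisation of $\sum_\ell(B-|\ell+B|)_+e_{2\ell}$. The squared norm of this sum is $(2B^3+B)/3$, so
$$\|Uu-u\|\le2/B,\qquad\|u\|_1\ge\sqrt B.$$

Suppose $h$ is a finitely supported unit vector on sites larger than $2N$, with $\langle h,T^su\rangle>\varepsilon$. Consider the instances $F=\iota_{OV}$, $R=\iota_{OW}$, $z_0=Ou$, for which $0$ is a fixed point. An output $y$ within $\varepsilon$ of $OT^su$ satisfies $\|y\|\le2$ and $\langle Oh,y\rangle\ge\langle h,T^su\rangle-\varepsilon>0$. By Lemma B.1 with $n=2N$ and small $\vartheta$, this has vanishing probability. Hence $\mathsf N(s,\varepsilon)>N$.

For the first claim, let $B=\lceil4\sqrt s/(1-\varepsilon)\rceil$, $h=U^{\lfloor s/2\rfloor}u$ and $N=\lfloor s/2\rfloor-2B$, which we may assume non-negative. Then
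$$\|T^su-h\|\le\frac2B\,\mathbb E\big|X-\lfloor s/2\rfloor\big|\le\frac{2\sqrt s}B\le\frac{1-\varepsilon}2,$$
so $\langle h,T^su\rangle>\varepsilon$.

For the second claim, let $B=\lceil\sqrt s\rceil$, $N=\lfloor s/2+L\sqrt s\rfloor$ and $h=(3B)^{-1/2}\sum_{\ell=N+1}^{N+3B}e_{2\ell}$. All entries are non-negative, so
$$\langle h,T^su\rangle\ge\tfrac1{\sqrt3}\,\mathbb P(N+2B\le X\le N+3B).$$
This probability converges to the standard Gaussian measure of $[2L+4,2L+6]$. Take $\varepsilon_L$ to be half of that measure. ∎

**Remark B.2.** The last instance has $\|z_1-z_0\|\le1/\sqrt s$. For small $\delta$, put $k=\lceil\delta^{-2}\rceil$ and $s=\lfloor(2-\delta)k\rfloor$, so that $k\le s/2+\sqrt s$ and $\sqrt s\ge1/\delta$. Taking $L=1$ shows that no method with $k$ evaluations guarantees an error of at most $\varepsilon_1\|z_1-z_0\|/\delta$.

**Proof of Theorem IV.1(i).** Only the lower bound remains. The idea is to let a wave travel along the chain for $\Theta(\kappa^2\log(1/\varepsilon))$ steps, and to record its arrival with one linear inequality.

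Set $\varepsilon_0=e^{-48}$ and
$$K=\lfloor\kappa/4\rfloor,\qquad\Lambda=\lfloor\tfrac1{24}\log(1/\varepsilon)\rfloor\ge2,\qquad j=\Lambda K^2.$$
Choose $\nu$ with $2\nu/(1+\nu^2)=\cos(1/K)$. Below, "$K$ large" refers to an absolute threshold.

*Step 1: the linear iteration.* In the orthonormal basis $f_\ell=(e_{2\ell-1}+e_{2\ell})/\sqrt2$ of $W$, the operator $P_WP_V|_W$ is a convolution with symbol
$$\cos^2\theta(\omega)=\frac{|1+\nu e^{\mathrm i\omega}|^2}{2(1+\nu^2)}=\frac{1+\cos(1/K)\cos\omega}2.\tag{B.1}$$
So all principal angles between $V$ and $W$ lie in $[\frac1{2K},\frac\pi2-\frac1{2K}]$. The space splits into $m$ orthogonal planes. On each, $T$ is $\cos\theta$ times the rotation by the principal angle $\theta$, from $V$ towards $W$. In particular,
$$\|z-Tz\|\ge\sin(\tfrac1{2K})\|z\|.\tag{B.2}$$

Let $u=K^{-1/2}\sum_{\ell=1}^Kf_\ell$ and write $P_WS_VT^ju=\sum_\ell c_\ell f_\ell$. Then $\sum_\ell c_\ell^2\le1$, and computing in each plane gives
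$$C(\omega)\stackrel{\text{def}}{=}\sum_\ell c_\ell e^{\mathrm i\ell\omega}=\cos^j(\theta)\cos((j+2)\theta)\;K^{-1/2}\sum_{\ell=1}^Ke^{\mathrm i\ell\omega}.$$
The factor $\cos^j(\theta)\cos((j+2)\theta)$ is a polynomial of degree $j+1$ in $\cos^2\theta$. Hence, for large $m$, the $c_\ell$ do not depend on $m$ and vanish for $|\ell|>2j$. The formula also extends to complex $\omega$, with $\theta$ defined by the last expression in (B.1).

*Step 2: part of the wave travels far.* We claim that
$$\sigma\stackrel{\text{def}}{=}\Big(\sum_{|\ell|>j/12}c_\ell^2\Big)^{1/2}\ge6e^{-23\Lambda}.\tag{B.3}$$
As $K\to\infty$, the holomorphic functions
$$K\theta(\zeta/K)=K\arcsin\sqrt{\tfrac12\big(1-\cos(1/K)\cos(\zeta/K)\big)}$$
converge to $\frac12\sqrt{1+\zeta^2}$ uniformly on a complex neighbourhood of $[1,2]$, together with their derivatives. They are real on $[1,2]$. There the limit is at most $\sqrt5/2$, and its derivative is at least $1/\sqrt8>1/3$.

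Therefore, for $K$ large and $\omega=t/K+12\mathrm i/K^2$ with $t\in[1,2]$,
$$|\theta|\le1.2/K,\qquad|\cos\theta|\ge e^{-1/K^2},\qquad\mathrm{Im}\,\theta\ge4/K^2.$$
Also $K^{-1}|\sum_{\ell=1}^Ke^{\mathrm i\ell\omega}|$ tends uniformly to $\frac{\sin(t/2)}{t/2}\ge0.84$. Using $|\cos\zeta|\ge\sinh|\mathrm{Im}\,\zeta|$, we obtain
$$|C(\omega)|\ge0.83\,e^{-\Lambda}\sinh(4\Lambda)\sqrt K\ge0.4\,e^{3\Lambda}\sqrt K$$
on a segment of length $1/K$. Parseval's identity on the line $\mathrm{Im}\,\omega=12/K^2$ now gives
$$\tfrac17e^{3\Lambda}\le\Big(\sum_\ell c_\ell^2e^{-24\ell/K^2}\Big)^{1/2}\le e^\Lambda+e^{24\Lambda}\sigma.$$
Since $e^{2\Lambda}\ge49$, (B.3) follows.

*Step 3: two instances.* Let $h=\sigma^{-1}\sum_{|\ell|>j/12}c_\ell f_\ell$, a unit vector in $W$. In $\mathbb R^{2m}\times\mathbb R$ define
$$\Omega_0=\{(x,w):x\in W,\ \|x\|\le2,\ w\ge0\},\qquad\Omega_1=\{(x,w)\in\Omega_0:\langle h,x\rangle\le w+\sigma/3\}.$$
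Instance $b\in\{0,1\}$ has $F=\iota_{V\times\mathbb R}$ and $R=\iota_{\Omega_b}$, and starts from $(u,0)$. Both instances are polyhedral near their solution set $\{0\}\times[0,\infty[$.

For $\|z\|\le1$, project $(S_Vz,w)$ onto $\Omega_b$, at first ignoring the ball. The optimality conditions give a point $(P_WS_Vz-\tau h,\,w^+)$ with $0\le\tau\le w^+-w$. If $\tau>0$, then $b=1$ and the last constraint is active, so the component along $h$ remains positive. In all cases the first block has norm at most $1$, and the ball is inactive. The DR step is thus
$$(z,w)\mapsto(z^+,w^+),\qquad z^+=Tz-\tau h,\qquad0\le\tau\le w^+-w,\qquad w^+\ge0.\tag{B.4}$$

Let $\Delta$ be the length of this step. Then $\|z-Tz\|\le\sqrt2\Delta$, so $\|z\|\le3K\Delta$ by (B.2). Also $\mathrm{dist}(w,[0,\infty[)\le\Delta$. The points of $\{0\}\times[0,\infty[$ are fixed, and these bounds exclude other fixed points with $\|z\|\le1$. By convexity of the fixed-point set there are no others at all. Thus (IV.1) holds with $3K+1\le\kappa$.

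Since the origin is fixed, the iterates $(z_k,w_k)$ remain in the unit ball. In instance $0$ we have $w_k\equiv0$. In instance $1$, (B.4) shows that $w_k$ is non-decreasing and $\|z_j-T^ju\|\le\sum_{k<j}\tau_k$. Consequently,
$$w_{j+1}+\frac\sigma3\ge\langle h,P_WS_Vz_j\rangle-\tau_j\ge\sigma-\sum_{k\le j}\tau_k\ge\sigma-w_{j+1}.$$
The two limits are therefore at distance at least $\sigma/3\ge2e^{-23\Lambda}>2\varepsilon$.

*Step 4: the instances cannot be told apart.* Rotate the first block of both instances by the same Haar distributed $O$, and let $N\le j/13$. For $K$ large, the supports of $u$ and $h$ are more than $2N$ sites apart.

A projection onto the rotated $\Omega_0$ is obtained from one projection onto $OW$, a rescaling, and a truncation of $w$. So Lemma B.1, with $\vartheta=\sigma/6$, applies to the run on instance $0$. With probability $1-o(1)$, every such projection $(x,w)$ satisfies $\langle Oh,x\rangle\le\sigma/3$. It then lies in the rotated $\Omega_1$, and is also the projection onto that set.

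With the same seed, the two runs thus return the same output with probability $1-o(1)$. A method of accuracy $\varepsilon$ would succeed on both with probability at least $1/3$, which is impossible by Step 3. Hence $\mathsf N^\star(\kappa,\varepsilon)>\Lambda K^2/13$. ∎

## Appendix C. Lower bounds from hidden signs

We now attach one unknown sign to each point of a spiral, in such a way that a proximal call reads at most one of them.

Identify $\mathbb C^2$ with $\mathbb R^4$. For $\theta\in\,]0,\pi/2[$ and $\mu>0$, let $F_0$ be the indicator function of $\{(x\cos\theta,x\sin\theta):x\in\mathbb C\}$. Let $q(x)=\frac\mu2|x|^2$ and $R_0(x,x')=q(x)+\iota_{\{0\}}(x')$. The DR operator is the real matrix
$$T=\frac12\left(\mathrm{Id}+\begin{bmatrix}\frac{1-\mu}{1+\mu}&0\\0&1\end{bmatrix}\begin{bmatrix}\cos2\theta&\sin2\theta\\-\sin2\theta&\cos2\theta\end{bmatrix}\right),\qquad\det T=\frac{\cos^2\theta}{1+\mu}.$$

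Suppose $T$ has a non-real eigenvalue $\lambda$, so that $|\lambda|^2=\det T$, with unit eigenvector $u\in\mathbb C^2$. From $u$, the iterates are $\lambda^ju$, and the outputs of $\mathrm{prox}_{R_0}$ are $(x_j,0)$ with $x_j=\lambda^jx_0$. Here $x_0\ne0$, since otherwise $u$ would be a multiple of a real vector.

Let $D_0,\dots,D_{P-1}\subset\mathbb C\setminus\{0\}$ be disjoint closed discs with centres $x_j$ and radii $\varrho_j>0$. Put $G_j=\varrho_j\sqrt{\mu/6}$ and $\mathcal B=\prod_{j<P}[-G_j,G_j]$. For $b\in\{\pm1\}^P$, define the affine functions
$$\psi_j(x,w)=q(x)-q(x-x_j)+2G_j^2+b_jG_jw_j.$$
On $\mathbb C^2\times\mathbb R^P$, consider the convex functions $F(x,x',w)=F_0(x,x')$ and
$$R_b(x,x',w)=\max\{q(x),\psi_0(x,w),\dots,\psi_{P-1}(x,w)\}+\iota_{\{0\}}(x')+\iota_{\mathcal B}(w).$$
For $w\in\mathcal B$,
$$\psi_j(x,w)<q(x)\ \text{ if }x\notin D_j,\qquad\psi_j(x_j,w)>q(x_j).\tag{C.1}$$

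**Lemma C.1.**

*(a) Given a query $(y,y',w)$ to $\mathrm{prox}_{\gamma R_b}$, let $x^\circ=y/(1+\gamma\mu)$. If $x^\circ$ lies in no disc, the answer is $(x^\circ,0,P_{\mathcal B}w)$. If $x^\circ\in D_j$, the answer depends on $b$ only through $b_j$, and its first component lies in $D_j$.*

*(b) Every point of $\{0\}\times\mathcal B$ is a fixed point of DR. From $(u,0)$, the $k$-th iterate is $(\lambda^ku,-\sum_{j<k}b_jG_je_j)$ for $k\le P$.*

**Proof.** (a) The point $p^\circ=(x^\circ,0,P_{\mathcal B}w)$ is the answer when all $\psi_j$ are omitted. Restoring them can only increase the objective. If $x^\circ$ lies in no disc, the value at $p^\circ$ is unchanged, so $p^\circ$ is still the minimiser.

Suppose $x^\circ\in D_j$, and let $p$ be the answer when only $q$ and $\psi_j$ are kept. If the first component of $p$ were outside $D_j$, then by (C.1) $p$ would be a local minimiser of the problem without $\psi_j$. It would then equal $p^\circ$, a contradiction. So this component lies in $D_j$. The other $\psi_i$ are inactive there, and $p$ is the true answer.

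(b) The first claim follows from (a). For the second, argue by induction on $k<P$. The input to $\mathrm{prox}_{R_b}$ has first component $(1+\mu)x_k$, and its last block $w$ satisfies $w_k=0$. The point $(x_k,0,w-b_kG_ke_k)$ is feasible, and $\psi_k$ is active there by (C.1). Since $\nabla\psi_k=(\mu x_k,b_kG_ke_k)$, this point satisfies the optimality condition. ∎

Draw $b$ uniformly. By (a), a method with $N$ calls to the proximal mapping of $R_b$ reads at most $N$ signs. Given its seed and these signs, the others are independent and uniform. With probability at least $1/2$, the output therefore fails to have the sign of $-b_j$ in at least half of the unread coordinates. So if the target has last block $-\sum_{j<P}b_jG_je_j$ and $N<P$, accuracy $\varepsilon$ requires
$$\varepsilon^2\ge\tfrac12(P-N)\min_{j<P}G_j^2.\tag{C.2}$$

**Proof of Theorem III.1(iii).** Take $P=s$, $\theta=s^{-1/2}$ and $\mu=1/s$. As $s\to\infty$,
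$$(T-\mathrm{Id})/\theta\to\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$
whose eigenvalues $\pm\mathrm i$ are simple. Hence $T$ has a non-real eigenvalue $\lambda$ with argument $\varphi\sim\theta$, and $|x_0|\to1/\sqrt2$. The determinant gives $1-|\lambda|\sim1/s$. So $|x_j|\ge1/4$ for all $j<s$ when $s$ is large.

Let $n\ge1$. If $n\varphi\le\pi$, then $|1-\lambda^n|\ge\sin\varphi$. Otherwise $|1-\lambda^n|\ge1-|\lambda|^{\pi/\varphi}\sim\pi\theta$. For large $s$, the points $x_0,\dots,x_{s-1}$ are thus at least $\theta/8$ apart.

We may therefore take $\varrho_j=\theta/20$, which gives $G_j^2=1/(2400s^2)$. Lemma C.1(b) and (C.2) yield $s-N\le4800\,\varepsilon^2s^2$. ∎

**Proof of Theorem IV.1(ii).** Fix $\rho\in\,]0,\rho_\kappa[$, and choose $\theta$ with $\sin\theta>1/\kappa$ and $\cos\theta>\rho$. At $\mu=0$, the matrix $T$ has eigenvalues $\cos(\theta)e^{\pm\mathrm i\theta}$ and $\|z-Tz\|=\sin(\theta)\|z\|$. By continuity there are $\mu,\eta>0$ such that $\lambda$ is non-real and
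$$\rho<|\lambda|<1,\qquad\eta\le\tfrac12(1-|\lambda|),\qquad\|z-Tz\|\ge(\kappa^{-1}+4\eta)\|z\|\quad\forall z.$$

Take $\varrho_j=\eta|x_j|$. The corresponding discs, for all $j\in\mathbb N$, are disjoint and avoid $0$. Use the first $P=N+1$ of them. By Lemma C.1, the iterates from $(u,0)$ converge to $(0,-\sum_{j<P}b_jG_je_j)$.

It remains to check (IV.1). Let $(z^+,w^+)$ be the DR image of an arbitrary point $(z,w)$. By Lemma C.1(a), either $z^+=Tz$, or $x^\circ$ lies in some $D_j$ and
$$\|z^+-Tz\|\le2\eta|x_j|\le4\eta|x^\circ|\le4\eta\|z\|.$$
In both cases $\|z\|\le\kappa\|z-z^+\|$. Moreover $\mathrm{dist}(w,\mathcal B)\le\|w-w^+\|$, because $w^+\in\mathcal B$. As $\{0\}\times\mathcal B$ consists of fixed points, (IV.1) holds.

Now (C.2) gives $\varepsilon\ge G_N/\sqrt2\ge c'\rho^N$, with $c'>0$ independent of $N$. Hence
$$\liminf_{\varepsilon\to0}\frac{\mathsf N^\star(\kappa,\varepsilon)}{\log(1/\varepsilon)}\ge\frac1{\log(1/\rho)}.$$
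Letting $\rho\to\rho_\kappa$ and using (IV.2) concludes the proof. ∎

## References

[1] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*. SIAM Journal on Numerical Analysis, 16(6):964–979, 1979.

[2] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*. Mathematical Programming, 55:293–318, 1992.

[3] B. He and X. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*. SIAM Journal on Imaging Sciences, 5(1):119–149, 2012.

[4] C. Poon and J. Liang, *Accelerating first-order methods via linear prediction*. Extended abstract.

[5] C. Poon and J. Liang, *Geometry of first-order methods and adaptive acceleration*. arXiv:2003.03910, 2020.

[6] J. Peypouquet and S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*. arXiv:0905.1270, 2009.

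[7] H. H. Bauschke et al., *Optimal rates of linear convergence of relaxed alternating projections and generalized Douglas–Rachford methods for two subspaces*. Numerical Algorithms, 73(1):33–76, 2016.

[8] N. B. Kovachki and A. M. Stuart, *Continuous time analysis of momentum methods*. Journal of Machine Learning Research, 22, 2021.

[9] F. Lieder, *On the convergence rate of the Halpern-iteration*. Optimization Letters, 15:405–418, 2021.

[10] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*. International Conference on Machine Learning, 2022.

[11] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*. Conference on Learning Theory, 2020.

[12] D. Applegate, O. Hinder, H. Lu and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*. Mathematical Programming, 201:133–184, 2023.

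[13] J. P. Delahaye and B. Germain-Bonne, *Résultats négatifs en accélération de la convergence*. Numerische Mathematik, 35:443–457, 1980.

[14] D. W. Berry, G. Ahokas, R. Cleve and B. C. Sanders, *Efficient quantum algorithms for simulating sparse Hamiltonians*. Communications in Mathematical Physics, 270:359–371, 2007.

[15] G. Dahlquist, *G-stability is equivalent to A-stability*. BIT, 18:384–401, 1978.

[16] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *ε-enlargements of maximal monotone operators: theory and applications*. In Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*. Wiley, 1983.

[18] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*. IEEE Symposium on Foundations of Computer Science, 2023.

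[19] W. P. Su, J. R. Schrieffer and A. J. Heeger, *Solitons in polyacetylene*. Physical Review Letters, 42:1698–1701, 1979.
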